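# On the best constants in the ergodic rates of non-linear primal-dual algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ergodic $O(1/N)$ estimate of Chambolle and Pock holds for Bregman proximity operators, and overrelaxation improves it by a factor up to $2$ when these are Euclidean. We determine the best improvement that is valid for all Bregman distances which are strongly convex in Hilbert norms. A new algorithm gains $\sqrt2$ on the distance terms, with the same numbers of proximal steps and operator products. For every $N$, no deterministic method with $N$ proximal steps gains more. If only earlier gradients and operator products may be combined linearly, the best factor is asymptotically $4/\pi$. When the primal term is strongly convex relative to its distance and there is no smooth term, we also obtain the asymptotically optimal constant in the $O(1/N^2)$ rate.

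**MSC Classification:** 49M29, 65K10, 65Y20, 90C25

**Keywords:** Saddle-point problems, primal-dual algorithms, Bregman distances, overrelaxation, lower complexity bounds.

## 1 Introduction

In this work we study how far the ergodic estimates of Chambolle and Pock [3] can be improved. Their paper extends the algorithm of [2] in two directions. The first allows non-linear proximity operators. The second adds overrelaxation or inertia, which divide the bound by up to $2$ and $3/2$ respectively, but are analyzed only for Euclidean proximity operators. We show that this restriction cannot be removed: for general Bregman distances, the largest factor that a deterministic method can gain is $\sqrt2$. We also give an algorithm which attains it.

In the Euclidean case, larger steps are justified in [1, 4, 5, 10]. Non-linear variants are developed in [6, 13], and the order $1/N$ is known to be optimal for first-order methods, see [16]. To our knowledge, the best constant for non-linear proximity operators was not known.

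The closest lower bound is that of Dragomir, Taylor, d'Aspremont and Bolte [7] for relatively smooth minimization, from which we take the idea of an almost nonsmooth Bregman function. In our main lower bound, this function is moreover completely known to the method. We also use the resisting oracle of [15], in a form close to [8, 9], and the sparsity argument on the simplex from [11].

The factor $\sqrt2$ is familiar from the optimized gradient method of Kim and Fessler [14], proved optimal by Drori [8] and extended in [12, 17]. Our accelerated rate has the same leading constant, but allows Bregman steps in both variables.

We consider the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=\langle Kx,y\rangle+f(x)+g(x)-h^*(y)\tag{1}$$

in real Hilbert spaces, under the following assumptions:

(i) $K$ is linear and bounded, with $L=\|K\|>0$.

(ii) $f$ is convex and $\nabla f$ is $L_f$-Lipschitz.

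(iii) $D_x,D_y$ are the Bregman distances of functions $\psi_x,\psi_y$ which are 1-convex for the Hilbert norms, $C^1$ on open convex sets $S_x,S_y$, and continuous on their closures. The functions $g,h^*$ are proper, convex and lower semicontinuous, with domains in these closures. The initial point $(x^0,y^0)$ and the solutions of the proximal subproblems lie in $S_x\times S_y$.

(iv) $g-\gamma\psi_x$ and $h^*-\delta\psi_y$ are convex, for given $\gamma,\delta\ge0$.

The last assumption is void if $\gamma=\delta=0$. For $\gamma>0$ it is the one suggested in [3, footnote 1]. Throughout, $(x,y)$ denotes a point of $\operatorname{dom}g\times\operatorname{dom}h^*$, and

$$\mathcal R_{\tau,\sigma}(x,y)=\frac1\tau D_x(x,x^0)+\frac1\sigma D_y(y,y^0),\qquad \mathcal B(x,y)=\langle K(x-x^0),y-y^0\rangle .$$

For $f=0$, the $O(1/N)$ estimates of [3] all take the form

$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac1N\big(\mathcal R_{\tau,\sigma}(x,y)-\theta\,\mathcal B(x,y)\big)\tag{2}$$

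with some $\theta\ge0$, once the gain from relaxation or inertia is absorbed into $\tau$ and $\sigma$. The question is how large $\tau\sigma L^2$ can be in (2). Its square root is the gain on the distance terms.

| Distances | Methods | $\tau\sigma L^2$ | Source |
|---|---|---|---|
| Bregman | basic algorithm | $1$ | [3, Theorem 1] |
| Euclidean | inertial algorithm | $<9/4$ | [3, Theorem 3] |
| Euclidean | overrelaxed algorithm | $<4$ | [3, Theorem 2] |
| Bregman | all deterministic methods | $2$, sharp for each $N$ | Theorems 1 and 3 |
| Bregman | span methods (Section 6) | $16/\pi^2$, sharp as $N\to\infty$ | Theorems 4 and 5 |

We will use the usual three-point inequality. If $\phi-c\psi$ is convex and $\hat u\in S$ minimizes $\phi+aD(\cdot,\bar u)$, then for all $u$,

$$\phi(\hat u)-\phi(u)\le aD(u,\bar u)-(a+c)D(u,\hat u)-aD(\hat u,\bar u).\tag{3}$$

Indeed, subtracting $(a+c)D(\cdot,\hat u)$ from the minimized function leaves it convex and does not change its directional derivatives at $\hat u$. We also recall that $D(u,\bar u)\ge\frac12\|u-\bar u\|^2$.

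## 2 The general iteration

Let $\kappa=1/(\sqrt2L)$. The iteration depends on $\tau,\sigma>0$ and on nonnegative sequences $(\alpha_n)$, $(\beta_n)$, through the weights

$$\omega_n=\kappa(\alpha_n+\alpha_{n+1})\beta_n,\qquad \omega_n'=\kappa\,\alpha_{n+1}(\beta_n+\beta_{n+1}),$$

which we assume positive. We set

$$a_0=\frac1\tau,\quad a_{n+1}=a_n+\gamma\omega_n,\qquad b_0=\frac1\sigma,\quad b_{n+1}=b_n+\delta\omega'_n .$$

Two auxiliary sequences start from $u^{-1}=u^0=0$ and $v^{-1}=v^0=0$.

**Iteration:**

$$\begin{cases}
\tilde y^n=\omega_ny^n+\kappa(\alpha_n+\alpha_{n+1})v^{n-1}+\kappa(\alpha_n-\alpha_{n+1})v^n\\[2pt]
x^{n+1}=\arg\min_x\ \omega_n\big(\langle\nabla f(x^n),x\rangle+g(x)\big)+\langle Kx,\tilde y^n\rangle+\langle\alpha_{n+1}u^n-\alpha_nu^{n-1},x\rangle+a_nD_x(x,x^n)\\[2pt]
u^{n+1}=\alpha_n(x^{n+1}-x^n)-u^{n-1}\\[2pt]
\tilde x^{n+1}=\omega'_nx^{n+1}+\kappa(\beta_n+\beta_{n+1})u^{n}+\kappa(\beta_n-\beta_{n+1})u^{n+1}\\[2pt]
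y^{n+1}=\arg\min_y\ \omega'_nh^*(y)-\langle K\tilde x^{n+1},y\rangle+\langle\beta_{n+1}v^n-\beta_nv^{n-1},y\rangle+b_nD_y(y,y^n)\\[2pt]
v^{n+1}=\beta_n(y^{n+1}-y^n)-v^{n-1}.
\end{cases}\tag{4}$$

The new terms are linear. Hence (4) requires the same two proximal maps as the iteration of [3], one gradient of $f$, and one product with each of $K$ and $K^*$.

Fix $(x,y)$ and let

$$p^n=\alpha_n(x^n-x)+u^{n-1},\qquad q^n=\beta_n(y^n-y)+v^{n-1}.$$

We define $E_n=F_n+G_n+C_n$, where

$$\begin{aligned}
F_n&=a_nD_x(x,x^n)-\tfrac{\alpha_n^2}2\|x-x^n\|^2+\tfrac12\|p^n\|^2+\tfrac12\|u^n\|^2,\\
G_n&=b_nD_y(y,y^n)-\tfrac{\beta_n^2}2\|y-y^n\|^2+\tfrac12\|q^n\|^2+\tfrac12\|v^n\|^2,\\
C_n&=-\kappa\langle Kp^n,q^n+v^n\rangle+\kappa\langle Ku^n,q^n-v^n\rangle .
\end{aligned}$$

This quantity obeys a descent rule.

**Lemma 1.** *If $\alpha_n^2+L_f\omega_n\le a_n$ and $\beta_n^2\le b_n$, then*

$$\omega_n\big(\mathcal L(x^{n+1},y)-\mathcal L(x,y)\big)+\omega_n'\big(\mathcal L(x,y)-\mathcal L(x,y^{n+1})\big)\le E_n-E_{n+1}.\tag{5}$$

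*Proof.* Let $d=x^{n+1}-x^n$. By (ii),

$$f(x^{n+1})-f(x)\le\langle\nabla f(x^n),x^{n+1}-x\rangle+\tfrac{L_f}2\|d\|^2 .$$

Together with (3) and $a_n-L_f\omega_n\ge\alpha_n^2$, this gives

$$\begin{aligned}
&\omega_n\big((f+g)(x^{n+1})-(f+g)(x)\big)+\langle K(x^{n+1}-x),\tilde y^n\rangle\\
&\quad\le a_nD_x(x,x^n)-a_{n+1}D_x(x,x^{n+1})+\langle\alpha_{n+1}u^n-\alpha_nu^{n-1},x-x^{n+1}\rangle-\tfrac{\alpha_n^2}2\|d\|^2\\
&\quad=F_n-F_{n+1}.
\end{aligned}\tag{6}$$

To check the equality, expand

$$F_n=a_nD_x(x,x^n)+\alpha_n\langle x^n-x,u^{n-1}\rangle+\tfrac12\|u^{n-1}\|^2+\tfrac12\|u^n\|^2$$

and use $\|u^{n+1}\|^2=\alpha_n^2\|d\|^2-2\alpha_n\langle d,u^{n-1}\rangle+\|u^{n-1}\|^2$. The same computation for the dual step yields

$$\omega'_n\big(h^*(y^{n+1})-h^*(y)\big)-\langle K\tilde x^{n+1},y^{n+1}-y\rangle\le G_n-G_{n+1}.\tag{7}$$

For the coupling terms we introduce

$$C_n'=\kappa\langle Kp^{n+1},q^n-v^n\rangle+\kappa\langle Ku^{n+1},q^n+v^n\rangle .$$

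Since $p^n+u^{n+1}=\alpha_n(x^{n+1}-x)$ and $p^{n+1}-u^n=\alpha_{n+1}(x^{n+1}-x)$, we have

$$\begin{aligned}
C_n-C_n'&=-\kappa\big\langle K(x^{n+1}-x),\ \alpha_n(q^n+v^n)+\alpha_{n+1}(q^n-v^n)\big\rangle\\
&=-\langle K(x^{n+1}-x),\tilde y^n-\omega_ny\rangle .
\end{aligned}\tag{8}$$

Similarly, $q^n+v^{n+1}=\beta_n(y^{n+1}-y)$ and $q^{n+1}-v^n=\beta_{n+1}(y^{n+1}-y)$, so that

$$\begin{aligned}
C_n'-C_{n+1}&=\kappa\langle K(p^{n+1}+u^{n+1}),q^n+v^{n+1}\rangle+\kappa\langle K(p^{n+1}-u^{n+1}),q^{n+1}-v^n\rangle\\
&=\langle K(\tilde x^{n+1}-\omega'_nx),y^{n+1}-y\rangle .
\end{aligned}\tag{9}$$

The sum of (6)–(9) is (5). □

**Proposition 1.** *Assume that the conditions of Lemma 1 hold for $0\le n<N$, and that*

$$\alpha_N^2\le a_N,\qquad\beta_N^2\le b_N,\qquad\alpha_N\beta_N=\alpha_0\beta_0 .$$

*Let $T_N=\sum_{n<N}\omega_n$, $X^N=T_N^{-1}\sum_{n<N}\omega_nx^{n+1}$ and $Y^N=T_N^{-1}\sum_{n<N}\omega'_ny^{n+1}$. Then for all $(x,y)$,*

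$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac1{T_N}\big(\mathcal R_{\tau,\sigma}(x,y)-\kappa\alpha_0\beta_0\,\mathcal B(x,y)\big).\tag{10}$$

*Proof.* We have $\omega_n'-\omega_n=\kappa(\alpha_{n+1}\beta_{n+1}-\alpha_n\beta_n)$. Hence the $\omega'_n$ also sum to $T_N$, and $\mathcal L(x,y)$ cancels when (5) is summed over $n<N$. By convexity, the left-hand side of (10) is at most $(E_0-E_N)/T_N$, and $E_0$ is the expression in parentheses.

It remains to check that $E_N\ge0$. Let $P^2=\|p^N\|^2+\|u^N\|^2$ and $Q^2=\|q^N\|^2+\|v^N\|^2$, with $P,Q\ge0$. Then $F_N+G_N\ge(P^2+Q^2)/2$. The Cauchy–Schwarz inequality and the parallelogram identity give $|C_N|\le\kappa L\sqrt2\,PQ=PQ$. □

## 3 Non-linear primal-dual algorithm with longer steps

We first take $\gamma=\delta=0$ and the constant parameters $\alpha_n=L\sqrt{\sigma/2}$, $\beta_n=1/\sqrt\sigma$. Then $\kappa\alpha_n\beta_n=1/2$ and $\omega_n=\omega_n'=1$. After dividing $u^n$ and $v^n$ by these parameters, (4) reads as follows.

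**Algorithm 1: $O(1/N)$ algorithm with longer steps**

- Input: $L$, $L_f$, and the distances $D_x,D_y$.
- Initialization: choose $x^0,y^0$ and $\tau,\sigma>0$, and set $u^{-1}=u^0=0$, $v^{-1}=v^0=0$.
- Iterations: for $n\ge0$, compute

$$\begin{cases}
x^{n+1}=\arg\min_x\ \langle\nabla f(x^n),x\rangle+g(x)+\langle Kx,y^n+v^{n-1}\rangle+\frac{\sigma L^2}2\langle u^n-u^{n-1},x\rangle+\frac1\tau D_x(x,x^n)\\[2pt]
y^{n+1}=\arg\min_y\ h^*(y)-\langle K(x^{n+1}+u^n),y\rangle+\frac1\sigma\langle v^n-v^{n-1},y\rangle+\frac1\sigma D_y(y,y^n)\\[2pt]
u^{n+1}=x^{n+1}-x^n-u^{n-1},\qquad v^{n+1}=y^{n+1}-y^n-v^{n-1}.
\end{cases}$$

**Theorem 1.** *Assume (i)–(iii) and*

$$\Big(\frac1\tau-L_f\Big)\frac1\sigma\ge\frac{L^2}2 .\tag{11}$$

*Then the averages $X^N=\frac1N\sum_{n=1}^Nx^n$ and $Y^N=\frac1N\sum_{n=1}^Ny^n$ of Algorithm 1 satisfy, for all $N\ge1$ and all $(x,y)$,*

$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac1N\Big(\mathcal R_{\tau,\sigma}(x,y)-\frac12\mathcal B(x,y)\Big).\tag{12}$$

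**Remark 1.** The corresponding condition [3, (15)] has $L^2$ in place of $L^2/2$.

*Proof.* Condition (11) says that $\alpha_n^2+L_f\le1/\tau$. Moreover $\beta_n^2=1/\sigma$ and $\alpha_n\beta_n$ is constant, so Proposition 1 applies. □

**Remark 2.** The statement concerns only the averages. Take $\mathcal L(x,y)=xy$ on $\mathbb R^2$, Euclidean distances, $\tau=\sigma=\sqrt2$ and $(x^0,y^0)=(1,0)$. Then $(x^n,y^n)=(-1)^{n+1}(1,\sqrt2)$ for $n\ge1$.

## 4 Acceleration for strongly convex problems

We now allow $\gamma>0$. Only the parameters have to be changed.

**Theorem 2.** *Assume (i)–(iv) with $f=0$ and $\delta=0$. Let $\tau\sigma L^2=2$, $\mu=\gamma\tau/2$, $N\ge1$, and $\beta_n=1/\sqrt\sigma$ for $n<N$. Let $X^N,Y^N$ be the averages of Proposition 1.*

*(a) If $\alpha_n=(1+\mu n)/\sqrt\tau$ and $\beta_N=\beta_0/(1+\mu N)$, then for all $(x,y)$,*

$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac{\mathcal R_{\tau,\sigma}(x,y)-\frac12\mathcal B(x,y)}{N\,(1+\gamma\tau N/4)} .\tag{13}$$

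*(b) If $\alpha_0=\beta_N=0$ and $\alpha_n=(1+\mu(n-1))/\sqrt\tau$ for $n\ge1$, then for all $(x,y)$,*

$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac{\mathcal R_{\tau,\sigma}(x,y)}{N-\frac12+\gamma\tau(N-1)^2/4} .\tag{14}$$

*Proof.* Note that $\kappa/\sqrt{\tau\sigma}=1/2$. In case (a), $\omega_n=1+\mu(n+\frac12)$ and $\alpha_{n+1}^2-\alpha_n^2=\gamma\omega_n$. Hence $a_n=\alpha_n^2$ and $T_N=N+\mu N^2/2$.

In case (b), $\omega_0=\frac12$ and $a_1\ge\alpha_1^2$. For $n\ge1$ we have $\omega_n=1+\mu(n-\frac12)$ and again $\alpha_{n+1}^2-\alpha_n^2=\gamma\omega_n$. Hence $a_n\ge\alpha_n^2$ and $T_N=N-\frac12+\mu(N-1)^2/2$.

In both cases $\beta_n^2\le b_n=1/\sigma$ and $\alpha_N\beta_N=\alpha_0\beta_0$, and we conclude with Proposition 1. □

**Remark 3.** Only the last dual step depends on $N$. For $\gamma>0$, the coefficient of $D_y(y,y^0)$ in (13) and (14) is asymptotic to $2L^2/(\gamma N^2)$. The best parameter rule of [3, Section 5.2] gives $4L^2/(\gamma N^2)$.

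**Remark 4.** If $f=0$ and $\gamma,\delta>0$, take $\alpha_0^2=a_0$, $\beta_0^2=b_0$ and

$$\alpha_{n+1}=\alpha_n+\kappa\gamma\beta_n,\qquad\beta_{n+1}=\beta_n+\kappa\delta\alpha_{n+1},$$

except that $\beta_N=\alpha_0\beta_0/\alpha_N$. Proposition 1 applies, and $T_N$ grows like $\Lambda^{2N}$, where $\Lambda>1$ solves $\Lambda+\Lambda^{-1}=2+\gamma\delta/(2L^2)$. To first order, $\Lambda^2$ equals $1+\sqrt{2\gamma\delta}/L$, against $1+\sqrt{\gamma\delta}/L$ in [3, Section 6]. We do not claim that this linear rate is optimal.

## 5 Lower bounds for arbitrary deterministic methods

From now on $f=0$ and $\delta=0$. An *$N$-step method* is a deterministic procedure which knows all the data except $g$, and may perform any computation with them. It learns about $g$ through $N$ adaptive calls. In each call it chooses $w\in\mathcal X$ and $\lambda>0$, and receives the point

$$\arg\min_x\ g(x)+\lambda\psi_x(x)-\langle w,x\rangle\tag{15}$$

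and the value of $g$ there. It then returns an arbitrary pair $(\hat x,\hat y)$.

Every proximal step for $g$ has the form (15), whatever its center and step size. Thus the model covers any relaxation or inertia, in primal or mirror variables. Operations with $K$, $h^*$, $\psi_x$ and $\psi_y$ are not counted.

### 5.1 The construction

We hide a simplex whose vertices can only be discovered one at a time. A Euclidean projection would reveal all of them at once. To prevent this, we add very small coordinates on which $\psi_x$ is almost a norm.

**Proposition 2.** *Let $L,\varepsilon>0$, $\gamma\ge0$, and $r_n,s_n>0$ for $1\le n\le N$. Put $S_n=\sum_{j\le n}s_j^2$. There are finite-dimensional spaces, an operator $K$ of norm $L$, and a 1-convex function $\psi_x$ with Lipschitz gradient on $\mathcal X$, with the following property.*

*Take $x^0=0$, $y^0=0$, $\psi_y=\frac12\|\cdot\|^2$, and let $h^*$ be the indicator function of $\{\|y\|^2\le\sum r_n^2\}$. Then for every $N$-step method there are a function $g$ satisfying (iii) and (iv), with $D_x(\cdot,0)\le S_N+\varepsilon$ on $\operatorname{dom}g$, and a pair $(x,y)$ with $Kx=0$, such that*

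$$\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\ge\min_{1\le n\le N}\big(Lr_ns_n-\gamma(S_N-S_{n-1})\big)-\varepsilon.\tag{16}$$

*Proof. The data.* Let $V=\mathbb R^{2N+2}$, $\mathcal X=(V\times V)^{N+1}$ and $\mathcal Y=V^{N+1}$. We denote the blocks of $x$ by $(\xi_j,\zeta_j)$ and set $Kx=L(\xi_1,\dots,\xi_{N+1})$. For a small $\nu>0$, define

$$\psi_x(x)=\frac12\|x\|^2+\sum_{j=1}^N\frac{s_j^2}\nu H(\zeta_j),\qquad H(\zeta)=\begin{cases}\|\zeta\|^2/(2\nu^2)&\text{if }\|\zeta\|\le\nu^2,\\ \|\zeta\|-\nu^2/2&\text{otherwise.}\end{cases}$$

This function has the required regularity, and $D_x(\cdot,0)=\psi_x$.

Set $s_{N+1}=0$. Given unit vectors $e_1,\dots,e_{N+1}\in V$, let $z_n\in\mathcal X$, $1\le n\le N+1$, be the point whose $j$-th block is

$$\big(0,(\nu+\nu^2)e_j\big)\ \text{ if }j<n,\qquad(s_ne_n,\nu^2e_n)\ \text{ if }j=n,\qquad(0,0)\ \text{ if }j>n .$$

Let $Z_n=\operatorname{conv}\{z_1,\dots,z_n\}$. We take $g=\gamma\psi_x$ on $Z_{N+1}$ and $g=+\infty$ elsewhere.

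The values $\psi_x(z_n)$ do not depend on the $e_j$, and they tend to $S_{n-1}+s_n^2/2\le S_N$ as $\nu\to0$. We can therefore fix $\nu$, independently of the method, so that

$$\max_{Z_{N+1}}\psi_x\le S_N+\varepsilon,\qquad\gamma\big(\psi_x(z_{N+1})-S_N+\nu S_N/2\big)\le\varepsilon.\tag{17}$$

*The answers.* When the method makes its $n$-th call $(w^n,\lambda_n)$, we choose $e_n$ orthogonal to both components of the $n$-th blocks of $w^1,\dots,w^n$. We answer with the minimizer $x^n$ of

$$\phi_n=(\gamma+\lambda_n)\psi_x-\langle w^n,\cdot\rangle$$

over $Z_n$, and with the value $\gamma\psi_x(x^n)$. These involve only $e_1,\dots,e_n$.

Once the output is known, we choose $e_{N+1}$ orthogonal to both components of the last blocks of $w^1,\dots,w^N$, and to the component $\hat\zeta_{N+1}$ of $\hat x$. Each choice imposes at most $2N+1$ linear conditions, so it is possible.

We must check that $x^n$ also minimizes $\phi_n$ over $Z_{N+1}$. Write $x^n=\sum_{i\le n}t_iz_i$ as a convex combination, and let $m>n$. The blocks of $z_m-z_n$ vanish for $j<n$, and their components are multiples of $e_j$ for $j\ge n$. Hence $\langle w^n,z_m-z_n\rangle=0$.

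The blocks of $\nabla\psi_x(x^n)$ vanish for $j>n$. Its $n$-th block is $t_n\big(s_ne_n,(\nu^2+s_n^2/\nu)e_n\big)$, while that of $z_m-z_n$ is $(-s_ne_n,\nu e_n)$. Consequently

$$\langle\nabla\psi_x(x^n),z_m-z_n\rangle=t_n\nu^3\ge0 .$$

Since also $\langle\nabla\phi_n(x^n),z_n-x^n\rangle\ge0$, we obtain $\langle\nabla\phi_n(x^n),z_m-x^n\rangle\ge0$. For $m\le n$ this inequality holds by the definition of $x^n$. Thus $x^n$ is the unique solution of (15) for the final $g$, and the method run on this $g$ returns $(\hat x,\hat y)$.

*The gap.* Take $x=z_{N+1}$ and $y=(r_1e_1,\dots,r_Ne_N,0)$. Then $Kx=0$ and $\mathcal L(x,\hat y)\le\gamma\psi_x(z_{N+1})$.

If $\hat x\notin Z_{N+1}$, the left-hand side of (16) is $+\infty$. Otherwise $\hat x=\sum_nt_nz_n$ is a convex combination, and $t_{N+1}\nu^2=\langle\hat\zeta_{N+1},e_{N+1}\rangle=0$. From

$$H(\hat\zeta_j)\ge\|\hat\zeta_j\|-\frac{\nu^2}2\ge\nu\sum_{n>j}t_n-\frac{\nu^2}2$$

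we deduce $\psi_x(\hat x)\ge\sum_{n\le N}t_nS_{n-1}-\nu S_N/2$. Therefore

$$\mathcal L(\hat x,y)\ge\sum_{n\le N}t_n\big(Lr_ns_n+\gamma S_{n-1}\big)-\frac{\gamma\nu S_N}2,$$

and (16) follows from (17). □

### 5.2 Optimality of the rates

**Theorem 3.** *Let $N\ge1$, $\gamma\ge0$, $0<\varepsilon<1$, and $L,\tau,\sigma>0$ with $\tau\sigma L^2=2$. Set $\mu=\gamma\tau/2$ and $\ell_N=\sum_{n=1}^N\mu/(1+\mu n)$. There are data as in Proposition 2 such that, for every $N$-step method, some $g$ satisfying (iii) and (iv) and some pair $(x,y)$ with $\mathcal B(x,y)=0$ give*

$$\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\ge\frac{(1-\varepsilon)\,\mathcal R_{\tau,\sigma}(x,y)}{(N+\ell_N)\big(1+\gamma\tau(N+1)/4\big)}>0 .\tag{18}$$

*Proof.* Let $m_n=1+\mu(n+1)$. We apply Proposition 2 with a tolerance $\varepsilon'>0$ and

$$s_n^2=\frac\tau{2m_{n-1}m_n},\qquad r_n^2=\frac{\sigma m_n}{m_{n-1}} .$$

Then $Lr_ns_n=1/m_{n-1}$ and $\gamma s_n^2=1/m_{n-1}-1/m_n$. Every term of the minimum in (16) is therefore equal to $1/m_N$.

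Furthermore, $S_N=\tau N/(2m_0m_N)$ and $\sum r_n^2=\sigma(N+\ell_N)$. It follows that

$$m_N\,\mathcal R_{\tau,\sigma}(x,y)\le\frac N{2m_0}+\frac{m_N(N+\ell_N)}2+\frac{m_N\varepsilon'}\tau\le(N+\ell_N)\frac{1+m_N}2+\frac{m_N\varepsilon'}\tau .$$

Since $(1+m_N)/2=1+\gamma\tau(N+1)/4$, we get (18) for $\varepsilon'$ small enough. The bound is positive because $y\ne0$. □

**Remark 5.** For $\gamma=0$ the denominator in (18) is $N$, so (12) is sharp for every $N$. If $\tau\sigma L^2>2$, we apply the theorem with both steps divided by $L\sqrt{\tau\sigma/2}$. This shows that no $N$-step method satisfies (2) on all problems, whatever $\theta$. In particular, the gains $2$ and $3/2$ of [3] are out of reach for general Bregman distances, even if one of the two distances is Euclidean.

**Remark 6.** We always have $\ell_N\le1+\log N$. Hence (13) is optimal up to a factor $1+O(\log N/N)$, uniformly in $\gamma,\tau,\sigma$. The example uses a non-Euclidean $D_x$. It does not show optimality in the narrower setting of [3, Theorem 4], where $D_x$ is Euclidean.

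We can also express the result in terms of the full primal-dual gap.

**Corollary 1.** *Consider the problems satisfying (i)–(iii) with $f=0$, $\|K\|=L$, $D_x(\cdot,x^0)\le\Omega_x$ on $\operatorname{dom}g$, and $D_y(\cdot,y^0)\le\Omega_y$ on $\operatorname{dom}h^*$, where $\Omega_x,\Omega_y>0$. Let $\mathcal G_N$ be the infimum, over $N$-step methods, of the worst value of $\sup_{x,y}\big(\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\big)$ on these problems. Then*

$$\frac{\sqrt2\,L\sqrt{\Omega_x\Omega_y}}N\le\mathcal G_N\le\frac{\sqrt2\,L\sqrt{\Omega_x\Omega_y}}{N-1/2}.$$

*Proof.* For the upper bound, use (14) with $\gamma=0$ and $\tau/\sigma=\Omega_x/\Omega_y$. For the lower bound, use Proposition 2 with $\gamma=0$, $s_n^2=(\Omega_x-\varepsilon)/N$ and $r_n^2=2\Omega_y/N$, and let $\varepsilon\to0$. □

For comparison, [3, Theorem 1] gives $4L\sqrt{\Omega_x\Omega_y}/N$ on this class, half of which comes from the term $\mathcal B$.

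**Remark 7.** The asymptotic constant does not depend on requiring $\hat x$ to be exactly feasible. Take $\gamma=0$, $r_n^2=2\Omega_y/N$, and $s_n^2=\Omega_x/(N+1)$ for all $n\le N+1$. Choose $e_{N+1}$ orthogonal to the last block of $\hat y$ instead of $\hat\zeta_{N+1}$. The verification of the answers is unchanged.

The dual objective on the ball is $\min_nLs_n\langle e_n,y_n\rangle$. It is at most $0$ at $\hat y$, while its maximum is $\sqrt2L\sqrt{\Omega_x\Omega_y}/(N+1)$. So the dual error alone is at least this large.

## 6 Methods based on extrapolation only

Algorithm 1 uses the scalar product explicitly, through terms such as $\langle u^n-u^{n-1},x\rangle$. We now determine what is possible without such terms, for $f=0$ and $\gamma=\delta=0$.

A *span method* computes, for $n=1,\dots,N$ and arbitrary $\lambda_n,\lambda_n'>0$,

$$\begin{aligned}
x^n&=\arg\min\ g+\lambda_n\psi_x-\langle w^n,\cdot\rangle,&&w^n\in\operatorname{span}\{\nabla\psi_x(x^i),\,K^*y^i:\ i<n\},\\
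y^n&=\arg\min\ h^*+\lambda'_n\psi_y-\langle \bar w^n,\cdot\rangle,&&\bar w^n\in\operatorname{span}\{\nabla\psi_y(y^i),\,Kx^j:\ i<n,\ j\le n\}.
\end{aligned}$$

It returns linear combinations $\hat x$ of the $x^n$ and $\hat y$ of the $y^n$. The non-linear algorithm of [3] is a span method. So are its overrelaxed and inertial variants in the Euclidean case.

### 6.1 Convergence analysis

**Algorithm 2: $O(1/N)$ algorithm with long extrapolation**

- Initialization: choose $x^0,y^0$ and $\tau,\sigma>0$, and set $\tilde y^0=y^0$.
- Iterations: for $n\ge1$, compute

$$\begin{cases}
x^n=\arg\min_x\ g(x)+\langle Kx,\tilde y^{n-1}\rangle+\frac1\tau D_x(x,x^{n-1}),&\tilde x^n=x^n+\displaystyle\sum_{k=1}^n\frac{x^{n-k+1}-x^{n-k}}{4k^2-1},\\
y^n=\arg\min_y\ h^*(y)-\langle K\tilde x^n,y\rangle+\frac1\sigma D_y(y,y^{n-1}),&\tilde y^n=y^n+\displaystyle\sum_{k=1}^n\frac{y^{n-k+1}-y^{n-k}}{4k^2-1}.
\end{cases}$$

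This is the general iteration [3, (7)] with new intermediate points. It stores all past iterates.

**Theorem 4.** *Assume (i)–(iii), $f=0$ and $\tau\sigma L^2\le16/\pi^2$. Then the uniform averages of Algorithm 2 satisfy (12).*

*Proof.* Let $d_i=x^i-x^{i-1}$ for $1\le i\le N$ and $d_{N+1}=x-x^N$. Define $d'_j$ in the same way from the dual variables. Applying (3) to both steps and summing, we find

$$\sum_{n=1}^N\big(\mathcal L(x^n,y)-\mathcal L(x,y^n)\big)\le\mathcal R_{\tau,\sigma}(x,y)-\sum_{i=1}^{N+1}\Big(\frac{\|d_i\|^2}{2\tau}+\frac{\|d_i'\|^2}{2\sigma}\Big)+J,\tag{19}$$

where

$$J=\sum_{n=1}^N\Big(\langle K(\tilde x^n-x),y^n-y\rangle-\langle K(x^n-x),\tilde y^{n-1}-y\rangle\Big).$$

Put $M_k=1/(4k+2)$ for $k\in\mathbb Z$. Let $c_k=1$ for $k<0$, and

$$c_k=M_{k+1}-M_k=-\frac1{4(k+1)^2-1}\quad\text{for }k\ge0 .$$

Then $x^n-x=-\sum_{i>n}d_i$ and $\tilde x^n-x=-\sum_ic_{n-i}d_i$, and likewise for $y$. The coefficient of $\langle Kd_i,d'_j\rangle$ in $J$ is therefore

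$$\sum_{n=1}^{j-1}c_{n-i}-\sum_{n=1}^{i-1}c_{n-1-j}.$$

This equals $M_{j-i}-M_0$ if $j\ge i$, and $-1-M_{i-1-j}+M_0$ if $j<i$. In both cases it is $M_{j-i}-\frac12$, so that

$$J=\sum_{i,j}M_{j-i}\langle Kd_i,d_j'\rangle-\frac12\mathcal B(x,y).$$

We conclude with Hilbert's inequality. Since

$$M_k=\frac1{2\pi}\int_0^{2\pi}\frac{\pi e^{\mathrm it/2}}{4\mathrm i}\,e^{\mathrm ikt}\,dt,$$

the Toeplitz matrix $(M_{j-i})$ has norm at most $\pi/4$. The double sum is thus at most $\frac{\pi L}4\big(\sum\|d_i\|^2\big)^{1/2}\big(\sum\|d_j'\|^2\big)^{1/2}$. Under the step size condition it is absorbed by the negative terms of (19), and convexity gives (12). □

### 6.2 A matching lower bound

Let $V_n\subset\mathbb R^d$ be the space of vectors supported on the first $n$ coordinates, and let $\mathbf 1=(1,\dots,1)$.

**Lemma 2.** *Let $Q$ be a symmetric positive definite matrix with nonpositive off-diagonal entries, and let $\varepsilon>0$. There is a $C^1$ function $\psi\ge0$ on $\mathbb R^d$ such that $\psi-\frac12x^TQx$ is convex, $\psi(0)=0$, $\psi(\mathbf 1)\le\frac12\operatorname{tr}Q+\varepsilon$, and*

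$$\partial_j\psi(x)=0\qquad\text{whenever }x\in V_n\cap[0,1]^d\text{ and }j>n.\tag{20}$$

*Proof.* For small $\nu>0$, write $I-\nu Q=\Gamma^T\Gamma$ with $\Gamma$ lower triangular with positive diagonal. Then $\Gamma=I+O(\nu)$, and $\Gamma_{ki}=-\nu Q_{ki}+O(\nu^2)$ for $i<k$. Define

$$\eta_k=\frac1\nu\sum_{i<k}|\Gamma_{ki}|,\qquad\chi_k(t)=\max_{|s|\le\eta_k}\Big(st-\frac{\nu s^2}2\Big),\qquad\psi(x)=\frac12x^TQx+\sum_k\chi_k\big((\Gamma x)_k\big).$$

Each $\chi_k$ is convex and $C^1$. It satisfies $0\le\chi_k(t)\le\eta_k|t|$, and $\chi_k'(t)=t/\nu$ for $|t|\le\nu\eta_k$.

If $x\in V_n\cap[0,1]^d$ and $k>n$, then $|(\Gamma x)_k|\le\nu\eta_k$. Hence, for $j>n$,

$$\partial_j\psi(x)=(Qx)_j+\frac1\nu\sum_{k\ge j}\Gamma_{kj}(\Gamma x)_k=\frac{x_j}\nu=0 .$$

Finally, $\eta_k\to-\sum_{i<k}Q_{ki}$ and $\Gamma\mathbf 1\to\mathbf 1$ as $\nu\to0$. This gives

$$\limsup_{\nu\to0}\psi(\mathbf 1)\le\tfrac12\mathbf 1^TQ\mathbf 1-\sum_{i<k}Q_{ki}=\tfrac12\operatorname{tr}Q.\qquad\square$$

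**Theorem 5.** *Let $N\ge1$ and $L,\tau,\sigma>0$ with $\tau\sigma L^2=16/\pi^2$. There are a problem on $\mathbb R^{N+1}\times\mathbb R^{N+1}$ satisfying (i)–(iii) for suitable Hilbert norms, with $f=0$, and a pair $(x,y)$ with $\mathcal B(x,y)>0$, such that every span method satisfies*

$$\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\ge\frac{\mathcal R_{\tau,\sigma}(x,y)}{N+2}.$$

*Proof.* Let $d=N+1$, and define the matrix $A$ by

$$y^TAx=\sum_{n=1}^dx_n(y_n-y_{n-1}),\qquad y_0:=0 .$$

Put $Q_x=(A^TA)^{1/2}$ and $Q_y=(AA^T)^{1/2}$.

Both $A^TA$ and $AA^T$ have the form $4(I-P)$, where $P$ has nonnegative entries and spectrum in $(0,1)$. The binomial series for $(I-P)^{1/2}$ shows that the off-diagonal entries of $Q_x$ and $Q_y$ are nonpositive.

Both products are also dominated by the tridiagonal matrix with entries $(-1,2,-1)$, whose eigenvalues are $4\sin^2\frac{k\pi}{2d+2}$, $1\le k\le d$. Comparing a sum with an integral, we get

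$$\operatorname{tr}Q_x=\operatorname{tr}Q_y\le\sum_{k=1}^d2\sin\frac{k\pi}{2d+2}<\frac{4(N+2)}\pi .$$

We use the norms $\|x\|^2=\frac{\pi\tau}4x^TQ_xx$ and $\|y\|^2=\frac{\pi\sigma}4y^TQ_yy$, and define $K$ by $\langle Kx,y\rangle=y^TAx$. The singular value decomposition of $A$ gives $\|K\|=4/(\pi\sqrt{\tau\sigma})=L$.

Let $\psi_x,\psi_y$ be the functions given by Lemma 2 for $Q_x,Q_y$, multiplied by $\pi\tau/4$ and $\pi\sigma/4$ respectively. They are 1-convex. With $x^0=y^0=0$ and $\varepsilon$ small enough,

$$\mathcal R_{\tau,\sigma}(\mathbf 1,\mathbf 1)\le N+2,\qquad\mathcal B(\mathbf 1,\mathbf 1)=1 .$$

Let $h^*$ be the indicator function of $[0,1]^d$, and let $g$ be the same indicator function minus $x_1$.

We claim that $x^n,y^n\in V_n$. Suppose that this holds for all indices below $n$. By (20) and the form of $A$, the linear form $\langle w^n,\cdot\rangle$ involves only the first $n$ coordinates. Consider the minimizer of the primal subproblem over $V_n\cap[0,1]^d$. By (20), the partial derivatives of index $j>n$ of the smooth part vanish there. This point is therefore the minimizer over the whole cube, and $x^n\in V_n$. The form $\langle\bar w^n,\cdot\rangle$ then involves only the first $n$ coordinates as well, and the same argument gives $y^n\in V_n$.

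In particular $\hat y_d=0$, so that $\mathcal L(\mathbf 1,\hat y)\le\hat y_d-1=-1$. On the other hand, $\mathcal L(\hat x,\mathbf 1)\ge\hat x_1-\hat x_1=0$. The pair $(\mathbf 1,\mathbf 1)$ has the required property. □

## 7 Conclusion

For Bregman distances that are strongly convex in Hilbert norms, the distance terms in the ergodic $O(1/N)$ estimate of [3] can be divided by $\sqrt2$, and no deterministic method can guarantee more. For span methods the limit is asymptotically $4/\pi$. Both factors are smaller than those obtained in [3] by inertia and overrelaxation in the Euclidean case. Under relative strong convexity and with $f=0$, the same iteration halves the leading constant of the $O(1/N^2)$ rate, and this is asymptotically optimal.

Our lower bounds use specially constructed distances, in a dimension that grows with $N$. They leave room for larger gains with a particular distance, such as the entropy. We have not determined the best constants for randomized methods, for norms that are not Hilbertian, or for the linear rate of Remark 4.
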